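# The Limits of Constraint Relaxation in Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming (ALP) can amplify the error of its basis by a factor of $2/(1-\gamma)$. Two known remedies are to roll out constraints for $t$ steps and to replace them by penalties. We determine what the remedies can achieve together when the penalty is chosen with full knowledge of the optimal value function. In the worst case over bases, penalties add almost nothing. On a deterministic problem with at most three features, no nondecreasing penalty and no choice of roll-outs of length at most $t$ lowers the factor $2/(1-\gamma^t)$ by as much as 3. When all roll-outs have length $t$ and may follow a policy, the optimal factor is exactly $(1+\gamma^t)/(1-\gamma^t)$. For each fixed basis, in contrast, the error under the best penalty has a bound independent of the discount factor and the transitions, and we find the smallest such bound. For interpolating bases, the resulting factor in the maximum norm is the reciprocal of the smallest positive interpolation weight. The penalties behind these upper bounds depend on the optimal solution.

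## 1. Introduction

Large Markov decision processes (MDPs) are commonly solved by restricting the value function to the span of a few features. Approximate linear programming does so inside the linear program of the MDP. If the basis approximates the optimal value function to within $\epsilon_1$, then the weighted $L_1$ error of the ALP solution is at most $2\epsilon_1/(1-\gamma)$ (de Farias & Van Roy, 2003). The factor is large for long horizons, and it can be attained.

Petrik and Zilberstein (2009) traced this loss to virtual loops and proposed two remedies. Rolling out the constraints for $t$ steps lowers the factor to $2/(1-\gamma^t)$. Relaxing the constraints lets the solution violate them at a price, which may be derived from visitation frequencies or tuned empirically. Desai et al. (2012) developed the same relaxation as the smoothed ALP. Their bound uses the visitation frequencies of an optimal policy, and it gives the factor $(3+\gamma)/(1-\gamma)$ when specialized to the maximum norm. Penalized programs with multi-step constraints have also appeared recently in offline reinforcement learning (Park et al., 2026).

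These results leave open whether better penalties could remove the dependence on the horizon. Petrik and Zilberstein remark that some instances can be improved only by violating every constraint, but they give no lower bound on the error. Known lower bounds on approximation factors, such as those of Amortila et al. (2023), use pairs of problems that the data cannot distinguish. Such arguments say nothing about a penalty that is tuned to the problem at hand.

In this paper we give the penalty every advantage and compute the error that remains. First, we characterize the value functions that solve some relaxed program. Then, we show that the worst-case factor over all bases exceeds $2/(1-\gamma^t)-3$, and we find it exactly for roll-outs of a single length. Next, we fix the basis and show that the best penalty has a horizon-free error, whose worst-case value is a geometric quantity of the basis and the optimal value function. Finally, we evaluate this quantity for common bases, including piecewise linear ones.

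## 2. Framework

In this section, we define expanded constraints and relaxed programs. We also describe the solutions that relaxation can produce.

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a discount factor $\gamma\in(0,1)$, and an optimal value function $v^*$. The basis matrix $M$ has $m$ linearly independent columns, and $V=\operatorname{span}(M)$ contains the vector $\mathbf 1$. The representational error is
$$\epsilon_1=\min_{v\in V}\|v-v^*\|_\infty .$$
The objective is given by a strictly positive distribution $c$ on the states, and $\|x\|_{1,c}=\sum_s c(s)|x(s)|$. We write $\beta=\gamma^t$ and $[x]_+=\max\{x,\mathbf 0\}$.

**Definition 1.** A $k$-step *expanded constraint* is determined by a state $s$ and decision rules $\pi_0,\dots,\pi_{k-1}:\mathcal S\to\mathcal A$. It reads
$$v(s)-\gamma^k\,\mathbf E[v(S_k)]\;\ge\;\mathbf E\Big[\sum_{l<k}\gamma^l r(S_l,\pi_l(S_l))\Big],\qquad S_0=s .$$
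We denote the family of $t$-step constraints by $\mathcal C_t$, and the family of constraints of length at most $t$ by $\mathcal C_{\le t}$. The subfamily $\mathcal O_{\le t}\subseteq\mathcal C_{\le t}$ uses only constant rules, that is, fixed action sequences.

Petrik and Zilberstein use fixed action sequences. The two notions coincide when the MDP is deterministic or has one action. We return to the difference in Section 3.2.

We write a family of constraints as $Av\ge b$, with rows $a_i^{\mathsf T}v\ge b_i$. A constraint is *binding* at $w$ when it is violated or holds with equality. If the constraint follows an optimal policy, then $b_i=a_i^{\mathsf T}v^*$, so it is binding exactly when $a_i^{\mathsf T}(w-v^*)\le0$.

**Definition 2.** A *penalty* is a function $p$ from nonnegative vectors to $[0,\infty]$ that is nondecreasing in each coordinate and has $p(\mathbf 0)=0$. The *relaxed program* is
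$$\min_{v\in V}\; c^{\mathsf T}v+p\big([b-Av]_+\big). \tag{2.1}$$
A function $w\in V$ is *attainable* with a family $\mathcal C$ if it is an optimal solution of Eq. (2.1) for some penalty. The *best error* is
$$\operatorname{err}(\mathcal C)=\inf\{\|w-v^*\| : w\text{ is attainable with }\mathcal C\}.$$
The norm is $\|\cdot\|_{1,c}$ unless stated otherwise.

The linear penalty $p(z)=d^{\mathsf T}z$ gives the relaxed ALP of Petrik and Zilberstein. The definition also covers hard constraints, quadratic penalties, the violation budget of Desai et al., and limits on the number of violated constraints. A penalty may ignore any constraint. Therefore $\operatorname{err}(\mathcal C_{\le t})$ accounts for every rule that selects which constraints to roll out and which to drop.

Attainability depends only on which constraints are binding, as the following consequence of Farkas' lemma shows.

**Lemma 3.** *For $w\in V$, the following are equivalent.*

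1. *$w$ is attainable.*
2. *For each $u\in V$ with $c^{\mathsf T}u>0$, some constraint binding at $w$ has $a_i^{\mathsf T}u>0$.*
3. *Some $y\ge\mathbf 0$, supported on the constraints binding at $w$, satisfies $y^{\mathsf T}AM=c^{\mathsf T}M$.*

*In that case $w$ is optimal for the linear penalty with $d=y$.*

*Proof.* Suppose that the second statement fails for some $u$. For small $\lambda>0$, moving from $w$ to $w-\lambda u$ increases no violation and strictly decreases $c^{\mathsf T}v$. An optimal solution has a finite objective value, because large constant functions satisfy all constraints. So $w$ is not optimal for any penalty.

The second and third statements are equivalent by Farkas' lemma. Given $y$ as in the third, every $v\in V$ satisfies
$$c^{\mathsf T}v+y^{\mathsf T}[b-Av]_+\ge c^{\mathsf T}v+y^{\mathsf T}(b-Av)=y^{\mathsf T}b,$$
with equality at $w$. □

In the examples with one action, we specify the transition matrix $P$ and the function $v^*$. The rewards are then $r=v^*-\gamma Pv^*$.

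## 3. Worst-Case Bounds

In this section, we bound the best error uniformly over all bases. We start with the upper bound. The choice of twice the optimal visitation frequencies as the penalty is due to Desai et al. (2012). We place this penalty only on the constraints of an optimal policy, which improves the constant.

**Proposition 4.** *In every MDP there is a linear penalty on $\mathcal C_t$ for which Eq. (2.1) has an optimal solution, and every optimal solution $w$ satisfies*
$$\|w-v^*\|_{1,c}\le\frac{1+\gamma^t}{1-\gamma^t}\,\epsilon_1 .$$

*Proof.* Let $Q$ be the $t$-step transition matrix of an optimal policy, and let $y^{\mathsf T}=c^{\mathsf T}(I-\beta Q)^{-1}$. Then $y\ge\mathbf 0$ and $y^{\mathsf T}\mathbf 1=1/(1-\beta)$. Put the weights $2y$ on the constraints that follow this policy, and zero on the others. With $g=(I-\beta Q)(v-v^*)$, the objective is
$$c^{\mathsf T}v^*+y^{\mathsf T}g+2y^{\mathsf T}[-g]_+=c^{\mathsf T}v^*+y^{\mathsf T}|g| .$$
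It is piecewise linear and bounded below, so its minimum is attained. The best uniform approximation of $v^*$ has $|g|\le(1+\beta)\epsilon_1\mathbf 1$. Finally, $\|v-v^*\|_{1,c}\le y^{\mathsf T}|g|$, because $(I-\beta Q)^{-1}$ is nonnegative. □

This factor equals $2/(1-\gamma^t)-1$. We show next that very little more can be gained.

### 3.1. A Loop That No Penalty Removes

Let
$$\kappa^*=\frac{2\gamma^{t-1}}{1-\gamma^t}-1,$$
and fix $0<\kappa<\kappa^*$. The example has one action and deterministic transitions.

Its main part is a cycle of $2t$ states $(\sigma,i)$, where $\sigma\in\{-1,1\}$ and $0\le i<t$. State $(\sigma,i)$ moves to $(\sigma,i+1)$, except that $(\sigma,t-1)$ moves to $(-\sigma,0)$. Each of the two states $(\sigma,0)$ has $N-1$ additional copies with the same features, value, and successor. There is also an absorbing state $z$. The weights $c$ are uniform on the $n=2N+2t-1$ states.

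The space $V$ is spanned by $\mathbf 1$, $h$, and $\psi$:

| state | $v^*$ | $h$ | $\psi$ |
|---|---|---|---|
| $(\sigma,i)$ | $\sigma$ | $\sigma$ | $\gamma^{-i}-1$ |
| $z$ | $0$ | $\kappa n$ | $0$ |

For $t=1$ the feature $\psi$ vanishes and is omitted. We have $0<\epsilon_1\le1$ and $c^{\mathsf T}h=\kappa$. Also, $c^{\mathsf T}\psi\ge0$ tends to zero as $N$ grows.

Consider a constraint of length $k\le t$ that starts at $(\sigma,i)$. We call it *level* if $i+k<t$. Otherwise it ends at $(-\sigma,i+k-t)$, and we call it *rising* if $\sigma=-1$ and *falling* if $\sigma=1$. Its row $a$ acts on the features as follows:

| constraint | $a^{\mathsf T}\mathbf 1$ | $a^{\mathsf T}h$ | $a^{\mathsf T}\psi$ |
|---|---|---|---|
| level | $1-\gamma^k$ | $\sigma(1-\gamma^k)$ | $-(1-\gamma^k)$ |
| rising or falling | $1-\gamma^k$ | $\sigma(1+\gamma^k)$ | $\delta_{ik}$ |

Here
$$\delta_{ik}=\gamma^{-i}(1-\beta)-(1-\gamma^k).$$
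For rising and falling constraints, $\delta_{ik}$ is zero when $(i,k)=(0,t)$ and positive otherwise.

The next lemma shows that an attainable function must either follow the oscillation of $v^*$ or lie far below it. The first option is costly at $z$, and the second is costly at the states $(\sigma,0)$.

**Lemma 5.** *Let $N$ be sufficiently large, and let $w=x\mathbf 1+(1-\xi)h+\zeta\psi$ be attainable with $\mathcal C_{\le t}$. If $\xi>0$, then $x\le-\kappa^*\xi$.*

*Proof.* We apply Lemma 3 with two directions. The first is
$$u=\kappa^*\mathbf 1-h+(\kappa^*+1)\psi,$$
which has $c^{\mathsf T}u\ge\kappa^*-\kappa>0$. The value of $a^{\mathsf T}u$ is

- $-(1+\sigma)(1-\gamma^k)$ on level constraints,
- $2\gamma^{t-1-i}-2$ on falling constraints,
- $(1-\gamma^k)(\kappa^*-\kappa n)$ on constraints at $z$.

All three are nonpositive for large $N$. Hence some rising constraint is binding at $w$.

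The second direction is $u'=u-L\psi$. Choose $L\ge0$, depending only on $\gamma$ and $t$, so that $a^{\mathsf T}u'\le0$ on every rising constraint with $\delta_{ik}>0$. The inequality $a^{\mathsf T}u'\le0$ also holds on falling constraints and at $z$. For large $N$ we still have $c^{\mathsf T}u'>0$. Hence either the rising constraint with $(i,k)=(0,t)$ is binding, or some level constraint is binding.

Away from $z$ we have $w-v^*=x\mathbf 1-\xi h+\zeta\psi$. In the first case,
$$x(1-\beta)+\xi(1+\beta)\le0 .$$
This proves the claim, since $(1+\beta)/(1-\beta)\ge\kappa^*$.

In the second case $x-\xi\sigma-\zeta\le0$ for some $\sigma$, so $\zeta\ge x-\xi$. The binding rising constraint, with parameters $(i,k)$, then gives
$$
\begin{aligned}
0&\ge x(1-\gamma^k)+\xi(1+\gamma^k)+\zeta\delta_{ik}\\
&\ge x(1-\gamma^k)+\xi(1+\gamma^k)+(x-\xi)\delta_{ik}\\
&=(x-\xi)\gamma^{-i}(1-\beta)+2\xi .
\end{aligned}
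$$
Thus $x\le-\xi\,\big(2\gamma^i/(1-\beta)-1\big)\le-\kappa^*\xi$. □

We can now state the lower bound.

**Theorem 6.** *Fix $\gamma\in(0,1)$ and $t\ge1$. In each case below there is a deterministic MDP with one action, uniform weights $c$, and $0<\epsilon_1\le1$ that has the stated property.*

1. *If $0<\kappa<2\gamma^{t-1}/(1-\gamma^t)-1$, then $\operatorname{err}(\mathcal C_{\le t})\ge\kappa$, with at most three features.*
2. *If $0<\kappa<(1+\gamma^t)/(1-\gamma^t)$, then $\operatorname{err}(\mathcal C_t)\ge\kappa$, with two features.*

*Proof.* For the first part, take $N$ large enough that Lemma 5 holds and $(2N-1)/n\ge\kappa/\kappa^*$. Let $w$ be attainable. Counting only $z$ and the $2N$ states with $i=0$, we obtain
$$
\begin{aligned}
\|w-v^*\|_{1,c}&\ge\frac Nn\big(|x-\xi|+|x+\xi|\big)+\frac1n\big|x+(1-\xi)\kappa n\big|\\
&\ge\frac{2N-1}{n}|x|+\kappa|1-\xi|\\
&\ge\kappa[\xi]_++\kappa|1-\xi|\;\ge\;\kappa .
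\end{aligned}
$$

For the second part, omit $\psi$ and redefine $\kappa^*=(1+\beta)/(1-\beta)$. No constraint in $\mathcal C_t$ is level. The direction $u=\kappa^*\mathbf 1-h$ has $c^{\mathsf T}u>0$. It has $a^{\mathsf T}u=0$ on falling constraints and, for large $N$, $a^{\mathsf T}u\le0$ at $z$. So a rising constraint is binding, which means that $x\le-\kappa^*\xi$. The same calculation completes the proof. □

Proposition 4 is therefore exactly optimal for $\mathcal C_t$. In particular, without roll-outs the optimal factor of constraint relaxation is $(1+\gamma)/(1-\gamma)$.

For mixed lengths, the optimal factor lies between
$$\frac{2\gamma^{t-1}}{1-\gamma^t}-1\qquad\text{and}\qquad\frac{2}{1-\gamma^t}-1 .$$
These values differ by less than 2, so the factor always exceeds $2/(1-\gamma^t)-3$. We have not determined it exactly for $t\ge2$.

Some formulations add the bound $v\le\|r\|_\infty/(1-\gamma)\,\mathbf 1$. This does not affect the theorem. Subtracting a large constant from all rewards translates the problem along $\mathbf 1$, and makes that bound inactive at every function with error below $\kappa$.

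### 3.2. Action Sequences in Stochastic Problems

Proposition 4 rolls out a policy. When stochastic problems are rolled out along fixed action sequences, the worst-case benefit of the roll-outs disappears entirely.

**Corollary 7.** *For every $0<\kappa<(1+\gamma)/(1-\gamma)$ there is an MDP with two actions, two features, and $0<\epsilon_1\le1$ such that $\operatorname{err}(\mathcal O_{\le t})\ge\kappa$ for all $t$.*

*Proof.* Take the $n$-state example of Theorem 6 with $t=1$. Attach to each state a bit that is redrawn uniformly at every step. The features ignore the bit, and $c$ remains uniform. The two actions have the same transitions, but the reward is reduced by $B=4\kappa n/\gamma$ when the action differs from the current bit. The function $v^*$ is unchanged.

A fixed sequence of length at least two is wrong in its second step with probability $1/2$. Hence every constraint, other than the one-step constraints with the correct action, has $b_i\le a_i^{\mathsf T}v^*-\gamma B/2$.

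Suppose that $w$ is attainable and $\|w-v^*\|_{1,c}<\kappa$. Then $\|w-v^*\|_\infty<\kappa n$, so $|a_i^{\mathsf T}(w-v^*)|<\gamma B/2$ and none of those constraints is binding. By Lemma 3, $w$ is attainable in the original example. This contradicts Theorem 6. □

Since $\mathcal C_1\subseteq\mathcal O_{\le t}$, the optimal factor for action sequences is exactly $(1+\gamma)/(1-\gamma)$ for every $t$.

The example also shows that Corollary 2 of Petrik and Zilberstein (2009) must be read with policies in stochastic problems. For $t\ge2$, the constant $(2-\gamma B/2)/(1-\beta)$ satisfies all $t$-step action-sequence constraints. The optimal value of that program therefore tends to $-\infty$ as $B$ grows, while $v^*$ stays fixed.

## 4. Relaxation with a Fixed Basis

The basis in Section 3.1 depends on the discount factor. In this section, we fix $\mathcal S$, $M$, $c$, and the optimal value function $f$, and we let the transitions and the discount factor vary. The norm may be either $\|\cdot\|_{1,c}$ or $\|\cdot\|_\infty$.

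Without relaxation, every imperfect basis admits a virtual loop.

**Proposition 8.** *For every $M$, $f$, $\gamma$, and $t$ there is an MDP with one action and $v^*=f$ in which every $v\in V$ that satisfies $\mathcal C_t$ has*
$$v-v^*\ge\frac{2\gamma^t}{1-\gamma^t}\,\epsilon_1\mathbf 1 .$$

*Proof.* By duality for uniform approximation, and because $\mathbf 1\in V$, there are distributions $\mu_+$ and $\mu_-$ with $\mu_+^{\mathsf T}M=\mu_-^{\mathsf T}M$ and $(\mu_+-\mu_-)^{\mathsf T}f=2\epsilon_1$. Let every state move to a state drawn from $\mu_-$.

With $e=v-f$, the constraints read $e\ge\beta(\mu_-^{\mathsf T}e)\mathbf 1$. Averaging them under $\mu_+$ gives $\mu_-^{\mathsf T}e-2\epsilon_1\ge\beta\mu_-^{\mathsf T}e$. So $\mu_-^{\mathsf T}e\ge2\epsilon_1/(1-\beta)$, and the claim follows. □

With relaxation, the error is governed by a quantity that involves neither the transitions nor the discount factor.

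**Definition 9.** A *basic majorant* of $f$ is a vertex of the polyhedron $\{v\in V:v\ge f\}$. Equivalently, it is a function $v\in V$ with $v\ge f$ that equals $f$ at $m$ states with linearly independent features. We define
$$\Lambda(f)=\max_{v\text{ basic majorant}}\;\min_{\lambda\in\mathbb R}\|v-f-\lambda\mathbf 1\| .$$

The polyhedron is nonempty and contains no line, so basic majorants exist. There are finitely many of them.

The upper bound uses the theorem of Kakutani (1941). It states that a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if its graph is closed and its values are nonempty and convex. De Farias and Weber (2008) used a fixed-point argument to choose the objective $c$. Here $c$ is given, and the fixed point is the penalty.

**Lemma 10.** *In every MDP with $v^*=f$ there is a basic majorant $v$ such that $v-\lambda\mathbf 1$ is attainable with $\mathcal C_1$ for all $\lambda\ge0$.*

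*Proof.* Let $P$ be the transition matrix of an optimal policy, and let
$$\mathcal Y=\{y\in\mathbb R^{\mathcal S}: y\ge\mathbf 0,\ \mathbf 1^{\mathsf T}y=1/(1-\gamma)\}.$$
For $y\in\mathcal Y$, the vector $c_y=c+\gamma P^{\mathsf T}y$ also belongs to $\mathcal Y$. Consider the dual pair of linear programs
$$\min\{c_y^{\mathsf T}v: v\in V,\ v\ge f\}=\max\{f^{\mathsf T}y': y'\ge\mathbf 0,\ M^{\mathsf T}y'=M^{\mathsf T}c_y\}. \tag{4.1}$$
Both are feasible. Let $\Gamma(y)$ be the set of maximizers on the right. It is nonempty and convex, and it lies in $\mathcal Y$ because $\mathbf 1\in V$.

The value of Eq. (4.1) is the minimum of $c_y^{\mathsf T}v$ over the basic majorants, so it is continuous in $y$. Hence $\Gamma$ has a closed graph, and there is a fixed point $y\in\Gamma(y)$. The equation $M^{\mathsf T}y=M^{\mathsf T}c_y$ can be written as
$$y^{\mathsf T}(I-\gamma P)M=c^{\mathsf T}M .$$

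Let $v$ be a basic majorant that is optimal for $c_y$, and let $e=v-f\ge\mathbf 0$. By complementary slackness, $e(s)=0$ whenever $y(s)>0$. At each such state,
$$\big((I-\gamma P)(e-\lambda\mathbf 1)\big)(s)=-\gamma(Pe)(s)-(1-\gamma)\lambda\le0 . \tag{4.2}$$
So $y$, placed on the constraints of the optimal policy, is supported on constraints binding at $v-\lambda\mathbf 1$. Lemma 3 completes the proof. □

For the lower bound, we use MDPs in which every state moves to a state drawn from a fixed distribution $\mu$. With $e=w-f$, the $k$-step constraint at $s$ is binding at $w$ exactly when
$$e(s)\le\gamma^k\mu^{\mathsf T}e . \tag{4.3}$$

Let $w$ be attainable with $\mathcal C_{\le t}$, with multipliers $y_{sk}$ from Lemma 3. Define $Y=\sum_{s,k}y_{sk}$ and $\nu(s)=\sum_k y_{sk}/Y$. Applying the multiplier equation to $\mathbf 1$ gives $\sum_{s,k}y_{sk}(1-\gamma^k)=1$. The full equation then becomes
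$$M^{\mathsf T}\nu=\Big(1-\frac1Y\Big)M^{\mathsf T}\mu+\frac1Y M^{\mathsf T}c,\qquad Y\ge\frac1{1-\beta}. \tag{4.4}$$
Every state in the support of $\nu$ satisfies Eq. (4.3) for some $k\le t$.

The following lemma shows that such transitions can force any prescribed basic majorant.

**Lemma 11.** *For every basic majorant $v$ of $f$ there is a distribution $\mu$ with the following property. Suppose that $\gamma_j^{t_j}\to1$, and that $w_j$ is attainable with $\mathcal C_{\le t_j}$ in the MDP defined by $\mu$, $f$, and $\gamma_j$. Then every limit point of $(w_j)$ has the form $v-\lambda\mathbf 1$.*

*Proof.* Let $F$ be a set of $m$ states with independent features on which $v=f$. Choose $\mu$ supported on $F$ so that $\mu^{\mathsf T}M$ is not in the span of any $m-1$ rows of $M$. This excludes only a null set of distributions on $F$.

Pass to a subsequence along which $w_j\to w$ and the distributions $\nu_j$ converge to some $\nu$. By Eq. (4.4), $M^{\mathsf T}\nu=M^{\mathsf T}\mu$. The choice of $\mu$ implies that the features of the support of $\nu$ span $\mathbb R^m$. Taking limits in Eq. (4.3), every state $s$ in this support satisfies
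$$(w-f)(s)\le\mu^{\mathsf T}(w-f).$$

Now let $u=w-v\in V$. We have $u\le w-f$, with equality on $F$. So on the support of $\nu$,
$$u(s)\le\mu^{\mathsf T}(w-f)=\mu^{\mathsf T}u=\nu^{\mathsf T}u .$$
A function that never exceeds its mean is constant, so $u$ is constant on that support. Since its features span $\mathbb R^m$ and $\mathbf 1\in V$, the function $u$ is constant everywhere. □

The two lemmas determine the worst case exactly.

**Theorem 12.** *Fix $\mathcal S$, $M$, $c$, and $f$, and use either $\|\cdot\|_{1,c}$ or $\|\cdot\|_\infty$.*

1. *Every MDP with $v^*=f$ and any discount factor has $\operatorname{err}(\mathcal C_1)\le\Lambda(f)$.*
2. *For every $\eta>0$ there is $\beta_0<1$ such that, whenever $\gamma^t\ge\beta_0$, some MDP with one action and $v^*=f$ has $\operatorname{err}(\mathcal C_{\le t})\ge\Lambda(f)-\eta$.*

*Proof.* Since $v-f\ge\mathbf 0$, the minimum over $\lambda$ in Definition 9 is attained at some $\lambda\ge0$. The first part then follows from Lemma 10.

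For the second part, apply Lemma 11 to a basic majorant $v$ that attains $\Lambda(f)$. If the claim failed, there would be a sequence as in that lemma with $\|w_j-f\|<\Lambda(f)-\eta$. This sequence is bounded, so it has a limit point $v-\lambda\mathbf 1$ within distance $\Lambda(f)-\eta$ of $f$. This contradicts the choice of $v$. □

Under a linear penalty, the solution in the first part may be one of many optimal solutions. A quadratic penalty usually removes this ambiguity. Take $w=v-\lambda\mathbf 1$ with $\lambda>0$. By Eq. (4.2), the violations $z_i=b_i-a_i^{\mathsf T}w$ are positive on the support of $y$. The convex objective
$$c^{\mathsf T}v'+\sum_{i:\,y_i>0}\frac{y_i}{2z_i}\,[b_i-a_i^{\mathsf T}v']_+^2$$
has zero gradient on $V$ at $v'=w$.

For all $c$ outside a null set, $c^{\mathsf T}M$ is not in the span of any $m-1$ rows of $AM$. The rows in the support of $y$ then have rank $m$, and the objective is strictly convex near $w$. Thus, for each MDP and almost every $c$, an error of at most $\Lambda(f)+\eta$ is achieved by the *unique* solution of a quadratically penalized ALP.

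The following proposition shows that both the nonlinearity and the dependence on the rewards are needed for such a conclusion.

**Proposition 13.** *Consider two states that alternate deterministically, with rewards $r_+>r_-$, uniform $c$, the basis $\mathbf 1$, and the constraints $\mathcal C_1$. Let $\rho=(1+\gamma)/(1-\gamma)$.*

1. *If a linear penalty has a unique optimal solution, then its error is $\rho\epsilon_1$.*
2. *Fix a convex penalty that has an optimal solution for some such rewards, and let $\kappa<\rho$. Then there are rewards for which this penalty has an optimal solution with error above $\kappa\epsilon_1$.*

*Proof.* Let $x_\pm=r_\pm/(1-\gamma)$, with midpoint $\bar x$. Then $v^*=\bar x\pm\epsilon_1$ and $x_\pm=\bar x\pm\rho\epsilon_1$. The constraints on a constant function $x$ are $x\ge x_+$ and $x\ge x_-$, and its error is $\max\{|x-\bar x|,\epsilon_1\}$. A unique minimizer of a piecewise linear objective is a breakpoint, so it equals $x_+$ or $x_-$.

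For the second part, let $x$ be optimal. If $x\le x_-$, its error is at least $\rho\epsilon_1$. Otherwise, lowering $r_-$ does not change the objective near $x$, and $x$ stays optimal by convexity. As $r_-\to-\infty$, the ratio of its error to $\epsilon_1$ tends to $\rho$. □

## 5. Common Bases

We now evaluate $\Lambda$ for several bases used in practice. Define
$$\chi=\max_F\|MM_F^{-1}\|_\infty,$$
where $M_F$ ranges over the invertible $m\times m$ submatrices of $M$. This is the maximum-norm version of a condition number known from weighted least squares (Stewart, 1989).

We call a basis *interpolating* when the rows of $M$ are probability vectors and $m$ of them, the *knots*, form the identity matrix. We denote its smallest positive entry by $\omega$.

**Corollary 14.** *In the maximum norm, the following hold for every discount factor.*

1. *For every basis and every MDP, $\operatorname{err}(\mathcal C_1)\le(\chi+1)\epsilon_1/2$. If $M$ is totally unimodular, then $\chi\le m$.*
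2. *For an interpolating basis and every MDP, $\operatorname{err}(\mathcal C_1)\le\epsilon_1/\omega$.*

*Moreover, for every interpolating basis with $|\mathcal S|>m$, the worst-case value of $\operatorname{err}(\mathcal C_{\le t})/\epsilon_1$ tends to $1/\omega$ as $\gamma^t\to1$.*

*Proof.* Adding an element of $V$ to $f$ does not change $\Lambda(f)$, so we may assume that $\|f\|_\infty=\epsilon_1$. A basic majorant has the form $v=MM_F^{-1}f_F$. Hence $\mathbf 0\le v-f\le(\chi+1)\epsilon_1\mathbf 1$, and subtracting the midpoint proves the first bound. In the totally unimodular case, Cramer's rule shows that the entries of $MM_F^{-1}$ lie in $\{-1,0,1\}$.

For an interpolating basis, let $v=Mx$ be a basic majorant. The knots give $x_j\ge-\epsilon_1$ for all $j$. Since $M_F$ is invertible, each column $j$ has a state $s\in F$ with $M_{sj}>0$. Therefore
$$\omega(x_j+\epsilon_1)\le\sum_l M_{sl}(x_l+\epsilon_1)=f(s)+\epsilon_1\le2\epsilon_1 .$$
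It follows that $\mathbf 0\le v-f\le(2\epsilon_1/\omega)\mathbf 1$, and so $\Lambda(f)\le\epsilon_1/\omega$.

For the last claim, choose a state $s$ other than a knot and a column $j$ with $M_{sj}=\omega$. Let $f(s)=1$, and let $f=-1$ elsewhere. Then $0<\epsilon_1\le1$. The function $v=-\mathbf 1+(2/\omega)M_{\cdot j}$ is a basic majorant, because it touches $f$ at $s$ and at the other $m-1$ knots. The difference $v-f$ is $0$ at $s$ and $2/\omega$ at knot $j$. Hence $\Lambda(f)\ge1/\omega$, and Theorem 12 applies. □

For state aggregation, $\omega=1$, and the best penalty achieves the representational error itself. Now suppose that the states form a regular grid in $D$ dimensions, with a knot every $K\ge2$ steps along each axis. Piecewise linear interpolation on the standard triangulation has factor $K$ in every dimension. Multilinear interpolation on the same knots has factor $K^D$.

We close with an example in which the two bounds can be matched, up to constants, at every discount factor. It shows that the order of Theorem 6 does not require an unusual basis.

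**Proposition 15.** *Let $\mathcal S=\{0,\dots,K\}$ with $K\ge2$, let $V$ be the affine functions, and let $c$ be uniform. Put $R=\min\{K,\,1/(1-\gamma^t)\}$. Then every MDP has $\operatorname{err}(\mathcal C_{\le t})\le2R\epsilon_1$, and some MDP with $0<\epsilon_1\le1$ has $\operatorname{err}(\mathcal C_{\le t})\ge R/12-1$.*

*Proof.* The space $V$ has an interpolating basis with $\omega=1/K$. The upper bound follows from Proposition 4 and Corollary 14.

For the lower bound, let $j=\lfloor K(1-\beta)\rfloor+1\le K$. Let $f(j)=1$, and let $f=-1$ elsewhere. Every state moves to $0$ or $j$ with equal probability. Let $w$ be attainable, viewed as an affine function on $[0,K]$, and let $W=\|w\|_\infty$.

By Eq. (4.4), the mean state under $\nu$ is at most $j/2+K(1-\beta)/2<j$. So Eq. (4.3) holds at some $s<j$, which means that $w(s)+1\le\gamma^kw(j/2)$. The slope of $w$ is at most $2W/K$ in absolute value. Therefore
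$$1\le|w(j/2)-w(s)|+(1-\beta)W\le\Big(\frac jK+1-\beta\Big)W\le\frac{3W}R .$$

The maximum of $|w|$ is attained at an endpoint. At distance $l$ from that endpoint, $|w|\ge W[1-2l/K]_+$. The average of $[1-2l/K]_+$ over $l=0,\dots,K$ is at least $1/4$. Hence $\|w-f\|_{1,c}\ge W/4-1\ge R/12-1$. □

## 6. Conclusion

We determined how far constraint relaxation can reduce the value function error of approximate linear programs. Over all bases, a perfectly chosen penalty improves the roll-out factor $2/(1-\gamma^t)$ by exactly 1 when all constraints have length $t$. It improves the factor by less than 3 when shorter lengths are also allowed. For a fixed basis, the best penalty replaces the dependence on the horizon by the geometric quantity $\Lambda$. Roll-outs that are short relative to the horizon cannot lower this quantity in the worst case.

Several questions remain. The additive gap for mixed lengths is open. Our horizon-free penalties are constructed from $v^*$, and it would be useful to know how little information suffices to find them. Our lower bounds concern value functions rather than greedy policies. They also do not cover relaxations that add constraints together before enforcing them (Lakshminarayanan et al., 2018), since slack in one constraint can then offset a violation of another.
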